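# Stability in stochastic hypergraph matching with limited stock: rates, covariance, and the whole arrival law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic matching on weighted hypergraphs, a negative weight lets a matching produce intermediary items. The stability criteria of Nguyen and Bušić for this model assume that such items are never in short supply, and they involve the arrivals only through their rates. We ask which features of the arrival law can matter when the weights are real, the initial stock is arbitrary, and each matching must find its inputs in the buffer. We answer this for i.i.d. batches of a fixed size $b$ in which every composition has positive probability.

Whether linear growth of the buffer can be avoided depends only on the mean. Whether the buffer can be brought back to a bounded set infinitely often depends only on the mean and the covariance, and a larger covariance never hurts. Both statements are sharp. Stabilisability, which asks for returns in finite expected time, depends on the whole law: any two laws are told apart by some model.

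For $b\le2$, the stability regions are exactly the analytic sets of laws. All of them arise from one hypergraph with weights in $\mathbb Z[\sqrt2]$ by varying its initial stock. Deciding stabilisability for this hypergraph is $\Sigma^1_1$-complete.

## 1 Introduction

In a stochastic matching model, items of finitely many classes arrive at random and wait in a buffer. A policy removes them in groups prescribed by the hyperedges of a hypergraph. Nguyen and Bušić [2] extended this model to correlated batch arrivals and to real weights of either sign. A positive weight is an amount consumed, and a negative weight is an amount produced. Since such a buffer may never empty, they call a policy stable if, from any moment, the buffer returns to a fixed compact set in finite expected time.

### 1.1 Limited stock

Negative weights make room for classes that receive no arrivals, such as tools, catalysts or half-finished parts. A combination of matchings may leave such a class unchanged overall and still need some of it along the way. In [2, Section 7] this difficulty is set aside by assuming that the initial stock of these classes is large enough. The resulting criterion uses the arrival rates alone, so correlations between classes play no part.

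This suggests the question that we study: *without the assumption on the stock, how much of the arrival law can stabilisability depend on?*

Irrational weights give the question its character. With them, a bounded amount of stock can take infinitely many values, so a buffer that stays in a compact set can keep an unbounded record of its past.

### 1.2 Literature review

#### 1.2.1 Stability criteria and sensitivity

Criteria for hypergraphs were obtained by Nguyen and Bušić [1, 2] and by Mathieu [5]. In [4], the linear algebraic criterion is extended to general weights. There a collection of matchings is feasible as soon as its *net* consumption is available, so shortages along the way are again excluded. Our results concern matchings realised one after another, and do not contradict these criteria.

With reneging, stability depends on more than rates [3]. Our models have no reneging.

For queueing networks under a *fixed* policy, stability can depend on the distributions [6] and can be undecidable [7, 8]. Here the question is whether *any* policy is stable.

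#### 1.2.2 Computing with irrational constants

Miller [9] used irrational constants to simulate counter machines in timed automata, and our counters adapt that idea. Bounding a quantity by a complementary one is a standard device for Petri nets. Obtaining $\Sigma^1_1$-hardness from infinite branches of trees is also classical; see Harel [10].

#### 1.2.3 Sets visited by random walks

In dimension at least three, all aperiodic centred walks of finite variance visit the same sets infinitely often [11]. For space-time walks the covariance matters. Fukai and Uchiyama [12] proved a Wiener test in that setting, following Evans and Gariepy [13], and Lanconelli [14] compared regular boundary points for different parabolic operators. Our Lemmas 5.1 and 5.2 belong to this circle of ideas, and we prove directly the form that we need. Lemma 5.1 uses the maximal correlation bound of Dembo, Kagan and Shepp [15].

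### 1.3 Contributions and organisation

Throughout, each batch has exactly $b$ items from $d\ge2$ classes, and every such batch has positive probability. The case $b=1$ is the classical one of single arrivals. Section 2 defines the model, stability, and two weaker properties.

- In Section 3, we construct one hypergraph $U$, depending only on $d$, whose initial stock can impose any tree of constraints on the consumption of arriving items.
- In Section 4, we show that avoiding linear growth depends only on the mean, and that every analytic condition on the mean occurs. We also prove the $\Sigma^1_1$-completeness.
- In Section 5, we show that recurrence passes from a law $\mu$ to a law $\nu$, for all hypergraphs and all stocks, if and only if $\nu$ has the same mean as $\mu$ and at least its covariance. For $d=2$ we determine all recurrence regions.
- In Section 6, we show that stability separates any two laws, and that every analytic condition on the mean and covariance defines a stability region. This determines all stability regions for $b\le2$.

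Section 7 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Matching models

A weighted hypergraph is a matrix $G\in\mathbb R^{V\times E}$ with $V$ and $E$ finite. We identify a hyperedge $e$ with its column. A type-$e$ matching is *admissible* in the buffer state $y\in\mathbb R^V_{\ge0}$ if $y-e\ge0$, and realising it leaves $y-e$. The classes $1,\dots,d$ are *raw* and receive the arrivals. The other classes receive none.

A *system* $(G,z)$ is a hypergraph with an initial buffer $Z(0)=z$. At each time $t\ge1$, a batch $A_t\in\mathbb N^d$ arrives. The policy then realises a finite, possibly empty, sequence of matchings, each admissible when its turn comes. The resulting buffer is $Z(t)$. We write $|\cdot|$ for the $\ell^1$ norm.

Extra items never make a matching inadmissible. Hence matchings can be *postponed*: a sequence that can be interleaved with some arrivals can also be realised in one go, once at least those items have arrived.

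### 2.2 Arrival laws

Fix $b\ge1$ and let $L_t=\{x\in\mathbb N^d:|x|=bt\}$. Let $\mathcal P$ be the open simplex of laws on $L_1$ with full support. The batches are i.i.d. with a law $\mu\in\mathcal P$, and $S_t=A_1+\dots+A_t\in L_t$. A *history* is a finite sequence of batches. Every history has positive probability.

Put $r=d-1$. We write $\hat x$ for the first $r$ coordinates of $x$, and $\mathbf 1_j$ for the unit vectors. Let $m_\mu$ be the mean of $A_1$, and let $\Sigma_\mu$ be the covariance matrix of $\hat A_1$. This matrix is positive definite and determines the covariance of $A_1$. Let $\varphi_\mu$ be the centred Gaussian density with covariance $\Sigma_\mu$.

We use Hoeffding's inequality,
$$\mathbb P_\mu(|S_t-tm_\mu|\ge y)\le Ce^{-cy^2/t}. \tag{1}$$
We also use the local Edgeworth expansion [16, Theorem 22.1]. There are polynomials $Q_i$ such that, for every $s\ge0$ and uniformly in $x\in L_t$, with $\zeta=(\hat x-t\hat m_\mu)/\sqrt t$,
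$$\mathbb P_\mu(S_t=x)=t^{-r/2}\varphi_\mu(\zeta)\Big(1+\sum_{i=1}^st^{-i/2}Q_i(\zeta)\Big)+O\big(t^{-(r+s+1)/2}\big). \tag{2}$$
It applies because $\hat A_1$ is bounded and its support contains $0$ and the unit vectors.

### 2.3 Stability

A policy may use the past arrivals and an independent random seed. Let $\mathcal H_T$ be its information at time $T$.

**Definition 2.1.** Under a law $\mu$, a policy is

- *stable* if there is $R$ such that, for all $T$, almost surely
$$\mathbb E\big[\min\{t\ge0:|Z(T+t)|\le R\}\mid\mathcal H_T\big]<\infty;$$
- *recurrent* if there is $R$ such that, almost surely, $|Z(t)|\le R$ infinitely often;
- *sublinear* if, almost surely, $\liminf_t|Z(t)|/t=0$.

The laws under which $(G,z)$ has such a policy form the regions
$$\mathrm{St}(G,z)\subseteq\mathrm{Rec}(G,z)\subseteq\mathrm{Sub}(G,z)\subseteq\mathcal P.$$

The first notion is that of [2]. By Fubini's theorem, each property survives when the seed is fixed at almost any value, so deterministic policies suffice.

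Recall that the analytic sets are the projections of Borel sets in Polish spaces. The non-empty ones are the continuous images of $\mathbb N^{\mathbb N}$ [17, Section 14].

**Lemma 2.1.** *The three regions of any system are analytic.*

*Proof.* A deterministic policy $\Phi$ is a map from histories to finite words over $E$. The policies that realise only admissible matchings form a closed subset of the Polish space of such maps. The probability of an event determined by the batches and buffers up to a fixed time is continuous in $(\mu,\Phi)$.

Each property is expressed by countable quantifiers over such probabilities. For instance, stability says that for some integer $R$ and every history $\omega$, of length $T$ say,
$$\sum_{t\ge T}\mathbb P_\mu\big(\omega,\ |Z(s)|>R\text{ for }T\le s\le t\big)<\infty .$$
So the pairs $(\mu,\Phi)$ with the property form a Borel set, and the region is its projection. ∎

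## 3 A universal hypergraph

### 3.1 Trees of constraints

A *node* is a finite sequence $\sigma=((w_1,x_1),\dots,(w_n,x_n))$ with labels $w_i\in\mathbb N$ and distinct points $0=x_0\le x_1\le\dots\le x_n$ of $\mathbb N^d$. Its *position* is $x(\sigma)=x_n$. A *tree* is a set of nodes that contains the empty node and is closed under prefixes.

The position will be the total amount of raw items consumed. We want a system in which the only way to consume them is to descend a given tree. Let $\alpha=\sqrt2-1$.

**Lemma 3.1.** *There are a hypergraph $U$ with weights in $\{0,\pm1,\pm\alpha,\pm(1-\alpha)\}$ and a constant $c_0$, depending only on $d$, with the following property. For every tree $\mathcal T$ there is a stock $z$ such that:*

1. *Every run of $(U,z)$ has a current node $\sigma\in\mathcal T$, which starts at the root and moves only to children. At all times, $x(\sigma)\le S_t$ and $|Z(t)|\ge c_0+|S_t-x(\sigma)|$.*
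2. *A policy can keep equality in this bound while moving, whenever it wishes, to any child $\sigma'$ with $x(\sigma')\le S_t$.*

*If $\mathcal T$ is decidable, then $z$ can be taken with entries in $\mathbb Z[\sqrt2]$ and computed from a program deciding $\mathcal T$.*

*Proof.* We build a nondeterministic program whose choices are made by the policy.

*Control.* Each control state is a class, and these classes hold one item in total. An instruction from $q$ to $q'\ne q$ is a hyperedge with weight $1$ on $q$ and $-1$ on $q'$, together with the weights described below. Loops pass through an extra state.

*Registers.* A register is a pair of classes holding $\rho$ and $1-\rho$. The instruction "add $\delta$" has weights $-\delta$ and $\delta$ on them. It can be executed exactly when $\rho+\delta\in[0,1]$.

*Counters.* A register has *value* $n\in\mathbb Z$ if $\rho\equiv n\alpha\pmod 1$. The value is unique because $\alpha$ is irrational. We use three operations:

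- `up` adds $\alpha$ or $\alpha-1$;
- `down` adds $-\alpha$ or $1-\alpha$;
- `zero` adds $1$ and then $-1$.

The first two change the value by $\pm1$. The third can be passed exactly when $\rho=0$, so only at value $0$. The policy can always keep $\rho\in[0,1)$ between operations, and then it can pass `zero` whenever the value is $0$.

To decrement a counter $X$ only when it is positive, take an auxiliary counter $Y$ of value $0$ and run

> `down` $X$; any number of times (`down` $X$, `up` $Y$); `zero` $X$; any number of times (`up` $X$, `down` $Y$); `zero` $Y$.

If $X$ has value $n\ge0$, this can be completed only when $n\ge1$, and it then leaves the values $n-1$ and $0$. The policy above can complete it whenever $n\ge1$. We thus have all the instructions of counter machines, which can carry out any algorithm [18]. A wrong choice may block the computation for ever, but it cannot produce a wrong result.

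*Oracle.* Given bits $\beta_1,\beta_2,\dots$, start one more register at $\theta=\sum_{i\ge1}(1+\beta_i)4^{-i}$. A *reading* adds $\alpha$ or $\alpha-1$ to it and records the choice. At least one choice is always possible.

If $\ell_n$ of the first $n$ readings added $\alpha-1$, then $\theta$ lies in
$$I_n=[\ell_n-n\alpha,\ \ell_n-n\alpha+1].$$
The interior of $I_n$ avoids $\mathbb Z-n\alpha$. Since $\bigcup_n(\mathbb Z-n\alpha)$ is dense, the length of $I_1\cap\dots\cap I_n$ tends to $0$. The program can therefore compute $\theta$ to any precision. The fractional part of $4^i\theta$ lies in $[1/3,2/3]$, so the program can find $\lfloor4^i\theta\rfloor$, and hence $\beta_i$.

*Main loop.* One counter holds the index of a program, and another holds the code of the current node $\sigma$. We add a *holding* class, initially empty like the raw classes, and repeat the following steps.

1. Guess a node $\sigma'$ that extends $\sigma$ by one term.
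2. Run the indexed program on $\sigma'$, with the oracle, and continue only if it accepts.
3. Turn the raw items $x(\sigma')-x(\sigma)$ into holding items, one at a time. When this is complete, $\sigma'$ becomes the current node.
4. Remove these holding items, one at a time, and update the stored code.

For a general tree, let $\beta$ be the indicator of its set of codes, and let the indexed program look up $\beta$. For a decidable tree, use its decision procedure and set $\theta=0$.

The control and register classes always hold the same total $c_0$. Until step 3 is complete, the raw and holding classes together hold $|S_t-x(\sigma)|$ items. After it, the raw classes hold $S_t-x(\sigma')\ge0$. This proves the first claim. For the second, the policy runs one whole iteration of the loop for each move. ∎

**Remark 3.1.** The stock can be traded for weights. If we add a class and a hyperedge that turns one item of this class into $z$, then the initial buffer can be a single item.

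### 3.2 Checkpoints

We use the labels to make the policy name, digit by digit, a law $a$ in a given analytic set. The tree then lets it clear the raw items only at checkpoints that depend on $a$.

**Lemma 3.2.** *Let $\mathcal A\subseteq\mathcal P$ be non-empty and analytic. For $a\in\mathcal A$ and $n\ge1$, let $K_n(a)\subseteq\bigcup_{t\ge1}L_t$. Suppose that each set $\{a:x\in K_n(a)\}$ is closed in $\mathcal A$. Then some system $(U,z)$ has the following properties.*

1. *Given $a\in\mathcal A$, put $\tau_0=0$ and $\tau_n=\min\{t>\tau_{n-1}:S_t\in K_n(a)\}$. Some policy has $|Z(\tau_n)|=c_0$ whenever $\tau_n<\infty$.*
2. *Fix a deterministic policy. Each arrival sequence has a* witness *$a\in\mathcal A$, a finite or infinite sequence $x_0=0$, $x_n\in K_n(a)$, and a non-decreasing index $n(t)$, such that*
$$x_{n(t)}\le S_t\quad\text{and}\quad|S_t-x_{n(t)}|\le|Z(t)|.$$
3. *Suppose that $n(t)\to\infty$ along some arrival sequence, and let $O$ be a neighbourhood of its witness. Then this sequence has a prefix all of whose continuations have their witness in $O$.*

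*Proof.* Let $\psi:\mathbb N^{\mathbb N}\to\mathcal A$ be continuous and onto. Put a node in $\mathcal T$ if its labels extend to some $w$ such that $x_i\in K_i(\psi(w))$ for all its points. Apply Lemma 3.1.

For the first claim, choose $w$ with $\psi(w)=a$, and append $(w_n,S_{\tau_n})$ to the current node at time $\tau_n$.

For the second, let $n(t)$ be the depth of the current node. If it is bounded, the witness is $\psi(w)$ for a sequence $w$ certifying that the last node is in $\mathcal T$. Otherwise the labels form an infinite sequence $w$. There are then $w^{(n)}\to w$ with $x_i\in K_i(\psi(w^{(n)}))$ for $i\le n$, and closedness shows that $\psi(w)$ is a witness.

In both cases the witness is the image of a sequence that extends the labels of every node visited. The third claim follows from the continuity of $\psi$. ∎

We record a consequence of the second claim. If $|Z(t)|\le R<t$, then
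$$x_{n(t)}\in K_{n(t)}(a)\cap L_s\quad\text{and}\quad|S_s-x_{n(t)}|\le2R\quad\text{for some }s\in[t-R,t]. \tag{3}$$
Indeed, if $x_{n(t)}\in L_s$, then $|S_t-S_s|=b(t-s)=|S_t-x_{n(t)}|\le R$.

The tree with only a root gives empty regions, so we may assume below that $\mathcal A$ is non-empty.

## 4 Arrival rates

We begin with the weakest property. To keep the buffer sublinear, it is enough to replay one successful run with a small delay.

**Lemma 4.1.** *If $\mu\in\mathrm{Sub}(G,z)$ and $m_\nu=m_\mu$, then $\nu\in\mathrm{Sub}(G,z)$.*

*Proof.* Fix one run under $\mu$ whose cumulative arrivals $s_t$ satisfy $s_t/t\to m_\mu$, and whose buffers $z_i$ at some times $n_i$ satisfy $|z_i|=o(n_i)$. We may take $n_0=0$ and $n_{i+1}>2n_i$.

Under $\nu$, let $t_i=\min\{t:S_t\ge s_{n_i}\}\ge n_i$. All coordinates of $m_\mu$ are positive, so $t_i/n_i\to1$ almost surely. At time $t_i$, realise the matchings that the fixed run made during $(n_{i-1},n_i]$. This is a postponement, so it is admissible. For large $i$ the times $t_i$ are distinct, and $Z(t_i)=z_i+S_{t_i}-s_{n_i}=o(t_i)$. ∎

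To make the policy name the correct mean, we place the checkpoints in the *tube*
$$\Theta(a)=\bigcup_{t\ge1}\{x\in L_t:|x-tm_a|\le t^{3/4}\}.$$
By (1), if $m_a=m_\mu$ and $\omega$ is a history, then
$$\mathbb P_\mu(S_t\notin\Theta(a)\mid\omega)\le C_\omega e^{-c\sqrt t}. \tag{4}$$

**Lemma 4.2.** *In Lemma 3.2, suppose that $K_n(a)\subseteq\Theta(a)$ for all $n$ and $a$. On any arrival sequence with $S_t/t\to m_\mu$ and $\liminf|Z(t)|/t=0$, we have $n(t)\to\infty$, and the witness has mean $m_\mu$.*

*Proof.* Along a subsequence, $x_{n(t)}/t\to m_\mu$. Hence $n(t)\to\infty$, and along that subsequence $x_{n(t)}\in L_s$ with $s/t\to1$. The tube condition gives $x_{n(t)}/s\to m_a$. ∎

**Theorem 4.1.** *The regions $\mathrm{Sub}(G,z)$ are exactly the analytic sets $\mathcal A\subseteq\mathcal P$ in which membership depends only on the mean. For each such set there is a stock $z$ such that, in $(U,z)$:*

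- *if $\mu\in\mathcal A$, some stable policy almost surely has $|Z(t)|=c_0$ for all large $t$;*
- *if $\mu\notin\mathcal A$, every policy almost surely has $\liminf|Z(t)|/t>0$.*

*Proof.* Necessity follows from Lemmas 2.1 and 4.1. Conversely, apply Lemma 3.2 with $K_n(a)=\Theta(a)$. If $\mu\in\mathcal A$, take the policy for $a=\mu$. By (4), the number of times with $|Z(t)|\ne c_0$ has finite expectation given any history. The second item follows from Lemma 4.2 and the law of large numbers. ∎

The same hypergraph settles the decision problem.

**Theorem 4.2.** *Fix $\mu\in\mathcal P$ with rational probabilities. The set of stocks $z$ with entries in $\mathbb Z[\sqrt2]$ for which $\mu\in\mathrm{St}(U,z)$ is $\Sigma^1_1$-complete.*

*Proof.* For these data, the condition on $\Phi$ in the proof of Lemma 2.1 is arithmetical, so the set is $\Sigma^1_1$.

It is $\Sigma^1_1$-complete to decide whether a computable tree of finite sequences of integers has an infinite branch [19, Chapter 16]. Given such a tree, let $\mathcal T$ consist of all nodes whose sequence of labels belongs to it, and apply Lemma 3.1. If there is an infinite branch, the policy follows it and moves to position $S_t$ at every time $t$. If there is none, the current node moves finitely often, and $|Z(t)|\to\infty$. ∎

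## 5 Recurrence and covariance

Write $\mu\preceq\nu$ if $m_\mu=m_\nu$ and $\Sigma_\nu-\Sigma_\mu$ is positive semidefinite.

By postponement, a policy facing $\nu$ can imitate a run under $\mu$ whenever the cumulative arrivals of the two agree. Recurrence thus becomes a question about which sets the walk $S$ visits infinitely often. We compare the two walks one dyadic block of time after another.

### 5.1 Comparing two walks

**Lemma 5.1.** *Let $K\subseteq\mathbb N^d$, and let $\mathcal E_j$ be the event that $S_t\in K$ for some $t\in[2^j,2^{j+1})$. If $\sum_j\mathbb P(\mathcal E_j)=\infty$, then almost surely $S$ visits $K$ infinitely often.*

*Proof.* For a symmetric function $F$ of $A_1,\dots,A_N$ and for $M\le N$, we have
$$\operatorname{Var}\mathbb E[F\mid A_1,\dots,A_M]\le\tfrac MN\operatorname{Var}F.$$
To see this, as in [15], take the orthogonal Hoeffding decomposition $F=\sum_IF_I$. Conditioning keeps the terms with $I\subseteq\{1,\dots,M\}$. The norm of $F_I$ depends only on $|I|$, and $\binom Mi\le\frac MN\binom Ni$ for $i\ge1$.

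For $l>j$, apply this to $F=\mathbb P(\mathcal E_l\mid S_{2^l})$ with $M=2^{j+1}$. The Markov property gives
$$|\operatorname{Cov}(1_{\mathcal E_j},1_{\mathcal E_l})|\le2^{(j+1-l)/2}\sqrt{\mathbb P(\mathcal E_j)\mathbb P(\mathcal E_l)}.$$
Thus $Y_J=\sum_{j\le J}1_{\mathcal E_j}$ satisfies $\operatorname{Var}Y_J\le C\,\mathbb EY_J$. By Chebyshev's inequality, $Y_J\to\infty$ in probability. By monotonicity, this also holds almost surely. ∎

**Lemma 5.2.** *If $\mu\preceq\nu$, there is $C$ such that, for all $n\ge1$ and all $K\subseteq\bigcup_{n\le t<2n}L_t$,*
$$\mathbb P_\mu(S\text{ visits }K)\le C\,\mathbb P_\nu(S\text{ visits }K)+C/n.$$

*Proof.* We may assume that $n$ is large. Call the two probabilities $p_\mu$ and $p_\nu$, and let $\tau$ be the hitting time of $K$. Put $m=m_\mu$ and $D=\Sigma_\nu-\Sigma_\mu$. For $x\in L_t$, define
$$g_\mu(x)=\mathbb P_\mu(S_t=x),\qquad f(x)=\mathbb P_\mu(\tau\le t\mid S_t=x),\qquad h=fg_\mu,$$
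and define $g_\nu$ likewise. We extend $g_\mu$ and $h$ by zero outside $\mathbb N^d$.

Let $P_\mu$ and $P_\nu$ be the transition operators. Let $v(x)$ be the probability that the $\nu$-walk started at $x$ visits $K$. Thus $v=1$ on $K$, and $v=0$ on $L_t$ for $t\ge2n$. The function $\eta=v-P_\nu v$ takes values in $[0,1]$ and vanishes outside $K$. Telescoping gives $\sum g_\nu\eta=v(0)=p_\nu$.

*Step 1: an identity.* Since $v=1$ on $K$,
$$\mathbb E_\mu[v(S_{t+1});\tau\le t+1]=\mathbb E_\mu[P_\mu v(S_t);\tau\le t]+\mathbb P_\mu(\tau=t+1).$$
Summing over $t<2n$ gives $p_\mu=\sum h\,(v-P_\mu v)$. Hence
$$p_\mu\le\sum g_\mu\eta+\sum h\,(P_\nu-P_\mu)v. \tag{5}$$

*Step 2: two energy bounds.* Let $\Gamma_v=P_\nu(v^2)-(P_\nu v)^2$ be the variance of $v$ after one $\nu$-step. Then $\Gamma_v\le P_\nu(v^2)-v^2+2\eta$, and telescoping gives
$$\sum g_\nu\Gamma_v\le2p_\nu. \tag{6}$$

For $x\in L_t$ with $t\ge1$, let $\Gamma_f(x)=\operatorname{Var}_\mu(f(S_{t-1})\mid S_t=x)$. By the Markov property,
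$$\mathbb E_\mu[f(S_{t-1})\mid S_t]=f(S_t)-\mathbb P_\mu(\tau=t\mid S_t).$$
Therefore $\mathbb E_\mu\Gamma_f(S_t)\le\mathbb E_\mu f(S_{t-1})^2-\mathbb E_\mu f(S_t)^2+2\mathbb P_\mu(\tau=t)$. Since $f(0)=0$, summing over $t$ gives
$$\sum g_\mu\Gamma_f\le2p_\mu. \tag{7}$$

*Step 3: summation by parts.* Consider the homogeneous polynomial $\sum_k(\nu(k)-\mu(k))X^k$ and set $X_d=1$. Its Taylor expansion at $(1,\dots,1)$ has no constant or linear term, and its quadratic term is $\frac12\sum_{i,j\le r}D_{ij}(X_i-1)(X_j-1)$. Extract a factor $X_j-1$ from each term and homogenise again. The polynomial becomes
$$\sum_{j\le r}(X_j-X_d)\sum_{l\in\mathbb N^d,\ |l|=b-1}c_j(l)X^l,$$
where
$$\sum_lc_j(l)=0,\qquad\sum_lc_j(l)\,l_i=\tfrac12D_{ij}\quad(i\le r). \tag{8}$$
Put $\nabla_jv(y)=v(y+\mathbf 1_j)-v(y+\mathbf 1_d)$ and $H_j(y)=\sum_lc_j(l)h(y-l)$. Then
$$\sum h\,(P_\nu-P_\mu)v=\sum_{j\le r}\sum_y\nabla_jv(y)\,H_j(y), \tag{9}$$
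where $y\in\mathbb N^d$ satisfies $|y|=bt+b-1$ for some $t\in[n,2n)$.

*Step 4: local estimates.* Call a point $y$ with $bn\le|y|\le2bn$ *central* if $\big|y-(|y|/b)m\big|\le\Lambda\sqrt{n\log n}$. We have $h\le g_\mu$, $\eta\le1$ and $|\nabla_jv|\le1$. So by (1) we can fix $\Lambda$ such that the non-central points contribute at most $C/n$ to $\sum g_\mu\eta$ and to (9).

Take $s$ large in (2). Within bounded distance of the central points, we get
$$g_\mu(x)=t^{-r/2}\varphi_\mu(\zeta)\big(1+t^{-1/2}Q_1(\zeta)+O(n^{-3/4})\big),$$
with $|\zeta|=O(\sqrt{\log n})$, and similarly for $g_\nu$. This has three consequences in that range.

First, the values of $g_\mu$ at points a bounded distance apart have bounded ratio.

Second, if $x,x'\in L_t$ are a bounded distance apart, then
$$g_\mu(x')/g_\mu(x)=1-t^{-1/2}\langle\hat x'-\hat x,\Sigma_\mu^{-1}\zeta\rangle+O(n^{-3/4}). \tag{10}$$

Third, the matrix $M=\Sigma_\mu^{-1}-\Sigma_\nu^{-1}$ is positive semidefinite, and $g_\mu/g_\nu\le Ce^{-\langle\zeta,M\zeta\rangle/2}$. Since $D\Sigma_\mu^{-1}=\Sigma_\nu M$ and $|M\zeta|^2\le C\langle\zeta,M\zeta\rangle$, it follows that
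$$\big(1+|D\Sigma_\mu^{-1}\zeta|^2\big)\,g_\mu(x)\le Cg_\nu(x). \tag{11}$$
In particular, $\sum g_\mu\eta\le Cp_\nu+C/n$.

*Step 5: the central part of (9).* For central $y$, put $x=y-(b-1)\mathbf 1_d\in L_t$ and $x^+=y+\mathbf 1_d\in L_{t+1}$. Both $y+\mathbf 1_j$ and $y+\mathbf 1_d$ are one step after $x$. As $\nu$ has full support, $\nabla_jv(y)^2\le C\Gamma_v(x)$.

The points $y-l$, which include $x$, are one step before $x^+$. Given $S_{t+1}=x^+$, each has probability $g_\mu(y-l)\mu(l+\mathbf 1_d)/g_\mu(x^+)\ge c$. Hence $(f(y-l)-f(x))^2\le C\Gamma_f(x^+)$.

Now write
$$H_j(y)=\sum_lc_j(l)g_\mu(y-l)\big(f(y-l)-f(x)\big)+f(x)\sum_lc_j(l)g_\mu(y-l).$$
By (8) and (10), the last sum equals $g_\mu(x)\big(\frac12t^{-1/2}(D\Sigma_\mu^{-1}\zeta)_j+O(n^{-3/4})\big)$. Using (11) and $f^2\le f$, we obtain
$$H_j(y)^2/g_\nu(x)\le Cg_\mu(x^+)\Gamma_f(x^+)+Ch(x)/n.$$
The function $h$ has mass at most $p_\mu$ on each of the $n$ layers. With (7), the right side therefore sums to at most $Cp_\mu$. By (6) and the Cauchy–Schwarz inequality, the central part of (9) is at most $C\sqrt{p_\mu p_\nu}$.

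So (5) gives $p_\mu\le Cp_\nu+C\sqrt{p_\mu p_\nu}+C/n$. The middle term is at most $\frac12p_\mu+\frac12C^2p_\nu$, which proves the lemma. ∎

### 5.2 Transferring a policy

**Lemma 5.3.** *Suppose that some policy for $(G,z)$ has $\mathbb P_\mu(\liminf|Z(t)|<\infty)>0$. Then $\nu\in\mathrm{Rec}(G,z)$ for every $\nu\succeq\mu$.*

*Proof.* We may take the policy $\Phi$ deterministic. Choose $R\ge|z|$ such that the event $\mathcal E=\{|Z(t)|\le R\text{ infinitely often}\}$ has positive probability. Call a history $\omega$ *good* if it ends with $|Z|\le R$ and $\mathbb P_\mu(\mathcal E\mid\omega)>0$. The empty history is good, and almost every arrival sequence in $\mathcal E$ has infinitely many good prefixes.

Write $s(\omega)$ for the sum of the batches in $\omega$. For good $\omega$, let
$$K_\omega=\{s(\omega')-s(\omega):\omega'\text{ is a good proper extension of }\omega\}.$$
The $\mu$-walk visits $K_\omega$ infinitely often with positive probability. By the Borel–Cantelli lemma, the series in Lemma 5.1 diverges under $\mu$. By Lemma 5.2 it diverges under $\nu$. So the $\nu$-walk visits $K_\omega$ almost surely.

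The policy for $\nu$ keeps a good virtual history $\omega$, initially empty. It waits until the arrivals since its last move sum to a point of $K_\omega$. It then picks a corresponding extension $\omega'$, realises the matchings that $\Phi$ makes between $\omega$ and $\omega'$, and replaces $\omega$ by $\omega'$. This is a postponement, and it leaves the buffer that $\Phi$ has after $\omega'$. Almost surely every wait ends, so $|Z(t)|\le R$ infinitely often. ∎

### 5.3 The covariance matters

A system can demand fluctuations, by placing its checkpoints at the scale of the law of the iterated logarithm. Fix $u\in\mathbb R^r\setminus\{0\}$ and put $\sigma_a=\langle u,\Sigma_au\rangle^{1/2}>0$.

**Lemma 5.4.** *For every analytic $\mathcal A\subseteq\mathcal P$ there is $z$ such that*
$$\mathrm{Rec}(U,z)=\{\mu:\ m_\mu=m_a\text{ and }\sigma_\mu\ge\sigma_a\text{ for some }a\in\mathcal A\}.$$

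*Proof.* In Lemma 3.2, let $K_n(a)$ consist of the points $x\in\Theta(a)\cap L_t$, $t\ge3$, with
$$\langle u,\hat x-t\hat m_a\rangle\ge(1-1/n)\,\sigma_a\sqrt{2t\log\log t}.$$
By the law of the iterated logarithm, almost surely
$$\limsup_t\frac{\langle u,\hat S_t-t\hat m_\mu\rangle}{\sqrt{2t\log\log t}}=\sigma_\mu.$$
If $m_\mu=m_a$ and $\sigma_\mu\ge\sigma_a$, this and (4) show that every $\tau_n$ is almost surely finite. So there is a recurrent policy.

Conversely, take a deterministic recurrent policy. By Lemma 4.2, almost surely $n(t)\to\infty$ and the witness $a$ has mean $m_\mu$. By (3), the upper limit above is then at least $\sigma_a$. ∎

These lemmas determine exactly what recurrence depends on.

**Theorem 5.1.** *Let $\mu,\nu\in\mathcal P$.*

1. *The implication $\mu\in\mathrm{Rec}(G,z)\Rightarrow\nu\in\mathrm{Rec}(G,z)$ holds for all systems if and only if $\mu\preceq\nu$.*
2. *If $\mu\notin\mathrm{Rec}(G,z)$, then $|Z(t)|\to\infty$ almost surely under every policy.*
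3. *For $d=2$, the regions $\mathrm{Rec}(G,z)$ are exactly the analytic subsets of $\mathcal P$ that are upward closed for $\preceq$.*

*Proof.* Lemma 5.3 gives sufficiency in the first claim. With $\nu=\mu$, it gives the second claim. If $\mu\not\preceq\nu$, apply Lemma 5.4 to $\mathcal A=\{\mu\}$, choosing $u$ with $\sigma_\nu<\sigma_\mu$ when the means agree. For $d=2$ the covariance is a scalar, so the third claim follows from Lemmas 2.1, 5.3 and 5.4. ∎

## 6 Stability and the whole law

Expected return times are sensitive to rare events. If a rare event makes the policy miss its checkpoints, and no checkpoint follows for a long time, then stability imposes an upper bound on the probability of that event. Both constructions in this section use this idea.

### 6.1 Prescribing the covariance

Our first system imposes $\varphi_\mu(\zeta)\le\varphi_a(\zeta)$ for every rational $\zeta$. Both sides are probability densities, so this forces equality.

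**Lemma 6.1.** *For every analytic $\mathcal A\subseteq\mathcal P$ there is $z$ such that*
$$\mathrm{St}(U,z)=\{\mu:\ m_\mu=m_a\text{ and }\Sigma_\mu=\Sigma_a\text{ for some }a\in\mathcal A\}.$$

*Proof. Construction.* Let $\zeta_1,\zeta_2,\dots$ list every point of $\mathbb Q^r$ infinitely often, with $|\zeta_i|\le i$. Put $T_0=2$ and
$$J_i=T_{i-1}^2,\qquad N_i=T_{i-1}^{12},\qquad T_i=N_i^{rJ_i},$$
$$q_i(a)=(2N_i^{-1/4})^r\varphi_a(\zeta_i),\qquad\Delta_i(a)=2^{-i}q_i(a)^{-J_i}.$$
For fixed $a$, we have $1/\varphi_a(\zeta_i)\le e^{Ci^2}=o(T_{i-1})$. So for large $i$,
$$N_i^{r/8}\le q_i(a)^{-1}\le N_i^{r/2},\qquad\text{and hence}\qquad J_iN_i<\Delta_i(a)\le\sqrt{T_i}.$$

For $1\le j\le J_i$, define the *window*
$$W_{ij}(a)=\big\{x\in L_{jN_i}:\ \|\hat x-jN_i\hat m_a-j\sqrt{N_i}\,\zeta_i\|_\infty<N_i^{1/4}\big\}.$$
Let $K(a)$ consist of the points $x\in\Theta(a)\cap L_t$ such that, for some $i$, either

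- $t=jN_i$ with $1\le j\le J_i$, and $x\notin W_{ij}(a)$; or
- $J_iN_i<t\le T_i$ and $t\ge\Delta_i(a)$.

These conditions are closed in $a$. Apply Lemma 3.2 with $K_n(a)=K(a)$. A walk that passes through all the windows of stage $i$ meets no checkpoint of that stage before time $\Delta_i(a)$.

*The probability of the windows.* Suppose that $m_a=m_\mu$. A window has $(2N_i^{1/4})^r(1+O(N_i^{-1/4}))$ points. Between any points of two consecutive windows, the normalised displacement is $\zeta_i+O(N_i^{-1/4})$. The same holds from any point of $L_t$, $t\le T_{i-1}$, to the first window. By (2) with $s=0$, the probability of entering the next window is therefore, uniformly,
$$(2N_i^{-1/4})^r\big(\varphi_\mu(\zeta_i)+O(N_i^{-1/4})\big)=q_i(\mu)\big(1+o(1/J_i)\big).$$
Thus, given any history of length at most $T_{i-1}$,
$$\mathbb P_\mu(S\text{ passes through all windows of stage }i)=(1+o(1))\,q_i(\mu)^{J_i}. \tag{12}$$
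This remains true if the half-width of the windows is reduced by a constant.

*Sufficiency.* Let $\mu$ have the mean and covariance of some $a\in\mathcal A$. The policy for $a$ has $|Z|=c_0$ at every visit to $K(a)$. Fix a history of length $T$, and let $\pi_t$ be the conditional probability of no visit during $[T,t]$. For large $i$, (4) and (12) give the following bounds.

- For $T_{i-1}<t\le J_iN_i$, we have $\pi_t\le Ce^{-c\sqrt{T_{i-1}}}$, because $\Theta(a)\cap L_{T_{i-1}}\subseteq K(a)$. These terms sum to at most $CT_{i-1}^{14}e^{-c\sqrt{T_{i-1}}}$.
- For $J_iN_i<t<\Delta_i(a)$, we have $\pi_t\le2q_i(a)^{J_i}+CJ_ie^{-c\sqrt{N_i}}$. These terms sum to at most $2^{1-i}+CT_iJ_ie^{-c\sqrt{N_i}}$.
- For $\Delta_i(a)\le t\le T_i$, we have $\pi_t\le Ce^{-c\sqrt t}$.

Since $\log T_i=o(\sqrt{N_i})$, we get $\sum_t\pi_t<\infty$. The policy is stable.

*Necessity.* Let a deterministic policy be stable under $\mu$, with radius $R$. By Lemma 4.2, almost surely $n(t)\to\infty$ and the witness has mean $m_\mu$. Fix such an arrival sequence, and suppose that its witness $a$ has $\Sigma_a\ne\Sigma_\mu$. Then there are $\zeta\in\mathbb Q^r$ and $\delta>0$ with
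$$\varphi_a(\zeta)<e^{-\delta}\varphi_\mu(\zeta).$$

This condition is open in $a$. By the third claim of Lemma 3.2, there is a history $\omega$ after which almost every continuation has a witness $a'$ that satisfies it and has mean $m_\mu$. All these witnesses have the same tube and the same windows as $\mu$. They also satisfy $\Delta_i(a')\ge e^{\delta J_i}\Delta_i(\mu)$ whenever $\zeta_i=\zeta$.

Extend $\omega$ by batches $b\mathbf 1_1$ to a history $\omega'$ of length $T>R$. Since $b\mathbf 1_1\ne m_\mu$, we can take $T$ so large that, for $s\ge T-R$ and as long as these batches continue, $S_s$ is farther than $2R$ from $\Theta(\mu)\cap L_s$.

Take a large $i$ with $\zeta_i=\zeta$. Consider the event that the batches $b\mathbf 1_1$ continue until time $T_{i-1}$, and that $S$ then passes through all windows of stage $i$, with half-width reduced by $2R$. By (3), on this event we almost surely have $|Z(t)|>R$ for
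$$T\le t<e^{\delta J_i}\Delta_i(\mu)\le T_i.$$
By (12), the expected return time given $\omega'$ is therefore at least
$$\big(e^{\delta J_i}\Delta_i(\mu)-T\big)\,\mu(b\mathbf 1_1)^{T_{i-1}}\,\tfrac12q_i(\mu)^{J_i}\ \ge\ 2^{-i-2}\,e^{\delta T_{i-1}^2}\,\mu(b\mathbf 1_1)^{T_{i-1}}.$$
The right side is unbounded along these $i$, which contradicts stability. Hence $\Sigma_a=\Sigma_\mu$. ∎

### 6.2 Beyond the covariance

Unlike recurrence, stability also responds to large deviations.

**Lemma 6.2.** *For any distinct $\mu,\nu\in\mathcal P$, there is $z$ such that $\mathrm{St}(U,z)$ contains exactly one of them.*

*Proof.* Choose $u\in\mathbb R^d$ such that $k\mapsto\langle u,k\rangle$ is injective on $L_1$. Let $I_\mu$ and $I_\nu$ be the Cramér rate functions of $\langle u,A_1\rangle$. They are finite and continuous on the same compact interval, and they determine the laws. So they differ at an interior point $\lambda$.

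After exchanging $\mu$ and $\nu$ if necessary, $I_\mu(\lambda)<I_\nu(\lambda)$. After changing the signs of $u$ and $\lambda$ if necessary, $\lambda>\langle u,m_\nu\rangle$. Let $k^*$ maximise $\langle u,k\rangle$ on $L_1$, and choose $\lambda'$ and $\gamma$ with
$$\lambda<\lambda'<\langle u,k^*\rangle,\qquad I_\mu(\lambda')<\gamma<I_\nu(\lambda).$$
Take $t_1$ large and put $t_{j+1}=\lceil e^{\gamma t_j}\rceil$. Apply Lemma 3.2 with $\mathcal A=\{\nu\}$ and
$$K_n(\nu)=\bigcup_j\{x\in L_{t_j}:\langle u,x\rangle<\lambda t_j\}.$$

Under $\nu$ and given any history, Chernoff's bound shows that the checkpoints at time $t_j$ are missed with probability $O(e^{-I_\nu(\lambda)t_j})$. Since $\sum_jt_{j+1}e^{-I_\nu(\lambda)t_j}<\infty$, we have $\nu\in\mathrm{St}(U,z)$.

Under $\mu$, fix a deterministic policy and a radius $R$. Choose $T$ with $(\lambda'-\lambda)(T-R)>2R\|u\|_\infty$, and condition on the first $T$ batches being $k^*$. For large $j$, consider the event that the first $t_{j-1}$ batches are $k^*$, and that $\langle u,A_t\rangle$ averages at least $\lambda'$ over $t_{j-1}<t\le t_j$. By Cramér's theorem and $t_{j-1}=o(t_j)$, its conditional probability is at least $e^{-(I_\mu(\lambda')+o(1))t_j}$.

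On this event, $\langle u,S_{t_i}\rangle\ge\lambda't_i$ for all $i\le j$. So by (3), $|Z(t)|>R$ for $T\le t<t_{j+1}$. The expected return time is thus at least
$$(t_{j+1}-T)\,e^{-(I_\mu(\lambda')+o(1))t_j},$$
which tends to infinity with $j$. Hence $\mu\notin\mathrm{St}(U,z)$. ∎

For $b=1$, a law is determined by its mean. For $b=2$, it is determined by its mean and covariance, since $\mu(\mathbf 1_i+\mathbf 1_j)=\sum_k\mu(k)k_ik_j$ for $i\ne j$ and $\mu(2\cdot\mathbf 1_i)=\frac12\sum_k\mu(k)k_i(k_i-1)$. Together with Lemmas 2.1, 6.1 and 6.2, this proves our last result.

**Theorem 6.1.** *Let $d\ge2$ and $b\ge1$.*

1. *Two laws in $\mathcal P$ have the same stabilisable systems if and only if they are equal.*
2. *Every analytic subset of $\mathcal P$ in which membership depends only on the mean and the covariance equals $\mathrm{St}(U,z)$ for some stock $z$.*
3. *For $b\le2$, the regions $\mathrm{St}(G,z)$ are exactly the analytic subsets of $\mathcal P$.*

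**Remark 6.1.** With single arrivals, one stock makes $U$ stabilisable exactly when the ratio of the first two arrival rates is transcendental. Another gives a stability region that is not Borel. With pairs, some stock makes $U$ stabilisable exactly when a batch is distributed as two independent draws from one distribution on the classes.

## 7 Conclusion

For batches of fixed size and full support, we have determined how much of the arrival law can matter in real-weighted matching with limited stock. Linear growth depends on the mean, recurrence on the mean and covariance, and stability on the whole law. The assumption on the stock in [2] is therefore essential: without it, there is no criterion in terms of arrival rates and no algorithmic criterion.

We have not described the stability regions for $b\ge3$, nor the recurrence regions when $d\ge3$ and $b\ge2$. Our results concern stability as defined in [2], and we make no claim about the stronger requirement of positive Harris recurrence. The hypergraph $U$ has many intermediary classes, and it would be interesting to know how few suffice.

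## References

[1] D. D. Nguyen and A. Bušić, "Stability in stochastic hypergraph matching I: necessary and sufficient criteria," arXiv:2607.23778, 2026.

[2] D. D. Nguyen and A. Bušić, "Stability in stochastic hypergraph matching II: weights, batch arrivals, and continuous time," arXiv:2607.26894, 2026.

[3] D. D. Nguyen and A. Bušić, "Stability in stochastic hypergraph matching III: general reneging," arXiv:2609.15532, 2026.

[4] D. D. Nguyen and A. Bušić, "Stability in stochastic hypergraph matching IV: NCOND and general-weight case revisited," arXiv:2612.25965, 2026.

[5] F. Mathieu, "Online stochastic matchings: stability on hypergraphs," arXiv:2607.18935, 2026.

[6] J. G. Dai, J. J. Hasenbein, and J. H. Vande Vate, "Stability and instability of a two-station queueing network," *Ann. Appl. Probab.*, vol. 14, 2004.

[7] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

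[8] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, 2009.

[9] J. S. Miller, "Decidability and complexity results for timed automata and semi-linear hybrid automata," in *Hybrid Systems: Computation and Control*, LNCS 1790, 2000.

[10] D. Harel, "Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness," *J. ACM*, vol. 33, 1986.

[11] K. Uchiyama, "Wiener's test for random walks with mean zero and finite variance," *Ann. Probab.*, vol. 26, 1998.

[12] Y. Fukai and K. Uchiyama, "Wiener's test for space-time random walks and its applications," *Trans. Amer. Math. Soc.*, vol. 348, 1996.

[13] L. C. Evans and R. F. Gariepy, "Wiener's criterion for the heat equation," *Arch. Rational Mech. Anal.*, vol. 78, 1982.

[14] E. Lanconelli, "Sul confronto della regolarità dei punti di frontiera rispetto ad operatori lineari parabolici diversi," *Ann. Mat. Pura Appl.*, vol. 114, 1977.

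[15] A. Dembo, A. Kagan, and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

[16] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[17] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
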